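\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cN}{\mathcal N}
\newcommand{\ab}{\mathbf a}\newcommand{\ub}{\mathbf u}\newcommand{\vb}{\mathbf v}
\newcommand{\xb}{\mathbf x}\newcommand{\gb}{\mathbf g}\newcommand{\zero}{\mathbf 0}
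\newcommand{\Ib}{\mathbf I}\newcommand{\Cb}{\mathbf C}\newcommand{\Hb}{\mathbf H}
\newcommand{\Mb}{\mathbf M}\newcommand{\Pb}{\mathbf P}\newcommand{\Qb}{\mathbf Q}
\newcommand{\Sm}{\mathbf S}\newcommand{\Xb}{\mathbf X}\newcommand{\Yb}{\mathbf Y}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\bth}{\bm\theta}\newcommand{\bmu}{\bm\mu}\newcommand{\bSig}{\bm\Sigma}
\newcommand{\regret}{\mathrm{Regret}}\newcommand{\ind}{\mathbf 1}
\newcommand{\alg}{\texttt{SandLin}}\newcommand{\SAVE}{\texttt{SAVE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Variance-Dependent Regret Bounds for Finite-Armed Linear Bandits:\\ Optimal Dimension Dependence and the Price of Adaptive Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear contextual bandits with unknown heteroscedastic noise, the \SAVE{} algorithm of \citet{zhao2023} has regret $\tilde O(d\sqrt{\Lambda_K}+d)$, where $d$ is the dimension and $\Lambda_K=\sum_{k=1}^K\sigma_k^2$ is the total variance of the observed rewards. The matching lower bound uses exponentially many actions. We give an algorithm with the same running time and regret $\tilde O\big((\sqrt{d\Lambda_K}+d)\sqrt{\log N}\big)$ when each round offers at most $N$ actions and the environment is oblivious. The variances are unknown and may differ across rounds and actions. For polynomially many actions, this improves the leading term by a factor of $\sqrt d$ and is optimal up to logarithms. For every $N$, the algorithm also attains the rate of \SAVE{} on oblivious environments. It explores according to a sandwich estimate of each action's prediction variance, and a trace potential shows that this exploration is cheap.

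We further prove that obliviousness cannot be dropped. If decision sets may depend on past rewards, then regret $\Omega(d\sqrt{\Lambda_K})$ is unavoidable with only two actions. Moreover, an algorithm with a \SAVE-type guarantee against adaptive decision sets must incur this regret on some oblivious two-action instance. Hence no sharper analysis of \SAVE{} can give our bound.
\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner repeatedly chooses among feature vectors in $\RR^d$ and receives a noisy reward whose mean is linear in its choice. Two worst-case rates over $K$ rounds are classical. Arbitrary decision sets allow regret $\tilde O(d\sqrt K)$ \citep{dani2008,abbasi2011}. Decision sets of polynomial size that are fixed in advance allow $\tilde O(\sqrt{dK})$ \citep{auer2002,chu2011,li2019}.

Both rates are pessimistic when the noise is small, and a line of work has sought to replace $K$ by the total variance $\Lambda_K$ \citep{zhou2021,zhang2021,kim2022,zhou2022}. For the first rate this was completed by \citet[Theorem 2.3]{zhao2023}, whose algorithm \SAVE{} attains $\tilde O(d\sqrt{\Lambda_K}+d)$ without knowing the variances. \citet{he2025} proved a matching lower bound using exponentially large decision sets. However, \SAVE{} enumerates its decision sets, so it runs in polynomial time when they have polynomial size. In that regime its bound does not recover $\tilde O(\sqrt{dK})$ even for constant variance. To our knowledge, the variance-dependent results that do scale as $\sqrt d$ require revealed variances, or a fixed decision set with stationary noise. This leaves the following question:
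\begin{center}
\emph{With few actions and unknown variances, is the optimal regret $d\sqrt{\Lambda_K}$ or $\sqrt{d\Lambda_K}$?}
\end{center}

\subsection{Our Contributions}

We show that the answer is $\sqrt{d\Lambda_K}$ for oblivious environments and $d\sqrt{\Lambda_K}$ for adaptive ones. On an oblivious environment with bounded noise and at most $N$ actions per round, our algorithm \alg{} has regret
\[
\tilde O\Big(\min\Big\{\big(\sqrt{d\Lambda_K}+d\big)\sqrt{\log N},\ \ d\sqrt{\Lambda_K}+d\Big\}\Big)
\]
(Theorem~\ref{thm:main}). Obliviousness is the assumption behind the classical $\tilde O(\sqrt{dK})$ rate. \citet{zhao2023} do not make it, and Theorem~\ref{thm:adaptive} shows that without it their rate cannot be improved even for $N=2$. Table~\ref{tab} compares these results with earlier ones.

\begin{table}[t]
\centering\small
\caption{Regret for bounded noise and $N=\mathrm{poly}(d,K)$ actions, omitting logarithmic factors. Here $\sigma_{\max}^2$ is the largest variance of an action.}\label{tab}
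\begin{tabular}{llll}
\toprule
Result & Regret & Decision sets & Variances\\
\midrule
\texttt{SupLinUCB} \citep{chu2011} & $\sqrt{dK}$ & Oblivious & Not exploited\\
\SAVE{} \citep{zhao2023} & $d\sqrt{\Lambda_K}+d$ & Adaptive & Unknown\\
\texttt{VarCB} \citep{jia2024} & $\sqrt{Nd\Lambda_K}+d^2$ & Adaptive & Revealed, action-independent\\
\texttt{VASE} \citep{ezer2026} & $\sqrt{dK\sigma_{\max}^2}+d$ & Fixed & Unknown, stationary\\
\alg{} (Theorem~\ref{thm:main}) & $\sqrt{d\Lambda_K}+d$ & Oblivious & Unknown\\
\midrule
Lower bound (Proposition~\ref{prop:oblivious}) & $\sqrt{d\Lambda_K}+d$ & Oblivious, $N=2$ & \\
Lower bound (Theorem~\ref{thm:adaptive}) & $d\sqrt{\Lambda_K}$ & Adaptive, $N=2$ & Even if known\\
\bottomrule
\end{tabular}
\end{table}

Three ideas underlie the proofs.
\begin{itemize}
\item We explore an action when its estimated prediction variance is large, even if its elliptical norm is small. A trace potential shows that this adds no more rounds, in order of magnitude, than the usual determinant potential already allows.
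\item A fair coin assigns each exploratory reward either to estimating means or to estimating variances. The sampling rule can then adapt to the noise while remaining independent of the noise in the regression. A matrix inequality transfers variance information between the two samples.
\item For the adaptive lower bound, we hide one good action in a long sequence of bad ones. It is aligned with the learner's estimation error, yet has the same distribution as the others given the learner's history.
\end{itemize}

\subsection{Related Work}

\noindent\textbf{Heteroscedastic linear bandits.}
\citet{zhou2021} and \citet{zhou2022} treat known variances. \citet{zhang2021}, \citet{kim2022} and \citet{zhao2023} treat unknown ones, and \citet{jia2024} and \citet{pacchiano2025} extend the theory to general function classes. Our algorithm inherits its layers, its weights and one of its two confidence radii from \SAVE.

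Three recent results scale as $\sqrt d$ for finite decision sets. \citet{jia2024} assume that a variance common to all actions is revealed before each round. \citet{ezer2026} assume a fixed decision set and i.i.d.\ parameter noise, and their bound involves the largest variance. \citet{zhao2026} bound the simple regret on a fixed decision set with observed variances.

\smallskip\noindent\textbf{Oblivious and adaptive decision sets.}
The use of layers to preserve independence is due to \citet{auer2002} and \citet{chu2011}. For adaptive decision sets and unit variance, \citet{jin2026} showed that the minimax rate is $N^{1/4}\sqrt{dK}$ up to logarithms when $N\le d$. Thus adaptivity costs at most logarithmic factors at $N=2$ in the worst-case theory, whereas we show that it costs $\sqrt d$ in the variance-dependent one. Our lower bound uses the device, found in \citet{jin2026}, of building an action from the whitened posterior error. Lower bounds that exploit action-dependent variance appear in \citet{jia2024} and \citet{ye2025}. The former is of order $\sqrt{d_{\mathrm{elu}}\Lambda_K}+d_{\mathrm{elu}}$ for eluder dimension $d_{\mathrm{elu}}$.

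\smallskip\noindent\textbf{Sandwich estimators and matrix concentration.}
The sandwich covariance estimator is classical \citep{white1980}. We control it by the trace-exponential method of \citet{ahlswede2002}, with a normalization that changes over time. A Freedman-type matrix inequality with an evolving normalization was proved by \citet{goranci2026} for online sparsification. Theorem~\ref{thm:matrix} is a variant in the same spirit, which we prove in full but do not count among our contributions.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\|\xb\|_{\Mb}^2=\xb^\top\Mb\xb$. The symbol $\preceq$ is the semidefinite order, and $[x]_{[a,b]}$ is the point of $[a,b]$ nearest to $x$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $K$, $1/\delta$ and the action norm bound $A$, but not in $N$.

\section{Variance-Aware Learning for Finite-Armed Linear Bandits}\label{sec:upper}

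\subsection{Problem Setup}\label{sec:setup}

Let $K,N\ge2$ and $A\ge1$. The unknown parameter $\bth^*\in\RR^d$ satisfies $\|\bth^*\|_2\le1$. In round $k\in[K]$ the environment shows a nonempty set $\cD_k\subset\RR^d$ of at most $N$ actions, each with $\|\ab\|_2\le A$ and $|\la\ab,\bth^*\ra|\le1$. The learner plays $\ab_k\in\cD_k$ and observes $r_k=\la\ab_k,\bth^*\ra+\epsilon_k$. Given the past and $\ab_k$, the noise has mean zero and variance $\sigma_k^2$, and $|\epsilon_k|\le R$. The learner knows $K,N,A,R$ and never observes $\sigma_k$. With $\ab_k^*$ a best action in $\cD_k$, put
\[
\regret(K)=\sum_{k=1}^K\la\ab_k^*-\ab_k,\bth^*\ra,\qquad \Lambda_K=\sum_{k=1}^K\sigma_k^2 .
\]
This is the model of \citet{zhao2023}. We call its environments \emph{adaptive}, because $\cD_k$ may depend on $\bth^*$ and on the past. Our upper bound concerns the following subclass.

\begin{assumption}[Oblivious environment]\label{ass}
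The sets $\cD_k$ and mean-zero laws $\nu_{k,\ab}$ on $[-R,R]$, for $k\in[K]$ and $\ab\in\cD_k$, are fixed before the first round. Given the past, $\ab_k$ and the learner's internal randomness, $\epsilon_k$ has law $\nu_{k,\ab_k}$.
\end{assumption}

The sets and laws are otherwise arbitrary, and the learner does not know them in advance. Random contexts that evolve independently of the interaction are covered by conditioning on them. Note that $\Lambda_K$ is random and counts only the actions played.

\subsection{Technical Challenges}

A layer of \SAVE{} with threshold $\alpha$ collects $\tilde O(d/\alpha)$ samples, with covariance matrix $\bSig$. It predicts the reward of each action with $\|\ab\|^2_{\bSig^{-1}}\le\alpha$ to within about $\alpha\sqrt{\Lambda_K}$. We need accuracy $\alpha\sqrt{\Lambda_K/d}$ from the same number of samples.

Replacing the confidence ellipsoid by a union bound over actions does not achieve this. Suppose that each of $d$ basis vectors is sampled $1/\alpha$ times and that all the noise falls on the first. The estimate for that action then has standard deviation of order $\alpha\sqrt{\Lambda_K}$. So the sampling rule itself must favor noisy directions.

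This creates a second difficulty. Noisy directions can be recognized only from rewards, but a dimension-free bound for a single action needs a design that is independent of the regression noise. We also cannot estimate a variance by replaying an action, since it may never be offered again.

\subsection{A Self-Normalized Comparison Inequality for Matrix Sums}

We will estimate the noise in one sample from the residuals of another. The next inequality compares the two in all directions at once, relative to a random and growing matrix.

\begin{theorem}\label{thm:matrix}
Let $\Zb_0\preceq\Zb_1\preceq\dots\preceq\Zb_K$ and $\Pb_k,\Qb_k\succeq\zero$, $k\in[K]$, be symmetric $d\times d$ matrices adapted to a filtration $(\cG_k)_{k=0}^K$, with $\Zb_0\succ\zero$. Suppose that, for constants $c,\Gamma>0$, almost surely
\[
\Pb_k,\Qb_k\preceq c\,\Zb_{k-1},\qquad \EE[\Pb_k|\cG_{k-1}]\preceq\EE[\Qb_k|\cG_{k-1}],\qquad \log\frac{\det\Zb_K}{\det\Zb_0}\le\Gamma .
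\]
Then for $\delta\in(0,1)$, with probability at least $1-\delta$, for all $k\in[K]$,
\[
\sum_{i=1}^k\Pb_i\preceq2\sum_{i=1}^k\Qb_i+10c\log\Big(\frac{d+\Gamma}{\delta}\Big)\Zb_k .
\]
\end{theorem}

\subsection{The Proposed Algorithm}

\subsubsection{Layered Elimination with Sandwich Exploration}

Fix $\delta\in(0,1)$ and set
\[
B=R+1,\quad \gamma=\log\frac{3dK^3A^2}{\delta},\quad \iota=\log\frac{2NK^2}{\delta},\quad \ell_0=\lceil\log_2(20\gamma)\rceil,\quad L=\lceil\log_2K\rceil .
\]
Algorithm~\ref{alg} has layers $\ell=\ell_0,\dots,L$ with thresholds $\alpha_\ell=2^{-\ell}$. Each round passes through the layers until it finds an action worth exploring.

\smallskip\noindent\textbf{Two samples per layer.}
The rounds before $k$ that stopped in layer $\ell$ are divided into a \emph{regression sample} $\Psi^1_{k,\ell}$ and a \emph{variance sample} $\Psi^0_{k,\ell}$. Each such round $i$ has a weight $w_i\in(0,1]$. The regression sample defines
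\begin{align*}
\bSig_{k,\ell}&=\alpha_\ell\Ib+\sum_{i\in\Psi^1_{k,\ell}}w_i\ab_i\ab_i^\top, &
F_{k,\ell}(\bth)&=\alpha_\ell\|\bth\|_2^2+\sum_{i\in\Psi^1_{k,\ell}}w_i\big(r_i-\la\ab_i,\bth\ra\big)^2,\\
\hat\bth_{k,\ell}&=\argmin_{\bth}F_{k,\ell}(\bth), &
U_{k,\ell}&=B^2\gamma+F_{k,\ell}(\hat\bth_{k,\ell}).
\end{align*}
A round $k$ that joins the variance sample records the residual $z_k=r_k-p_k$. Here $p_k$ is the clipped forecast of \citet{vovk2001} and \citet{azoury2001}, computed from that sample alone:
\begin{equation}\label{eq:vaw}
p_k=\bigg[\ab_k^\top\Big(\Ib+\ab_k\ab_k^\top+\sum_{i\in\Psi^0_{k,\ell}}\ab_i\ab_i^\top\Big)^{-1}\sum_{i\in\Psi^0_{k,\ell}}r_i\ab_i\bigg]_{[-B,B]} .
\end{equation}
The variance sample defines
\[
\Sm_{k,\ell}=\sum_{i\in\Psi^0_{k,\ell}}w_iz_i^2\ab_i\ab_i^\top,\qquad V_{k,\ell}=20dB^2\gamma+\sum_{i\in\Psi^0_{k,\ell}}z_i^2 .
\]

\noindent\textbf{Sandwich exploration.}
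An action $\ab$ is \emph{settled at $(k,\ell)$} if it passes both of the tests
\begin{align}
\ab^\top\bSig_{k,\ell}^{-1}\ab&\le\alpha_\ell,\label{eq:T1}\\
\ab^\top\bSig_{k,\ell}^{-1}\Sm_{k,\ell}\bSig_{k,\ell}^{-1}\ab&\le\alpha_\ell^2V_{k,\ell}/d.\label{eq:T2}
\end{align}
Test \eqref{eq:T1} is that of \SAVE. It already implies \eqref{eq:T2} without the factor $1/d$, and that factor is the source of our improvement. When all remaining actions are settled, we eliminate with the radius
\begin{equation}\label{eq:radius}
\Delta_{k,\ell}=5\alpha_\ell\sqrt{\min\{\iota V_{k,\ell}/d,\ \gamma U_{k,\ell}\}} .
\end{equation}
The second term of the minimum is a version of the radius of \SAVE. It serves only to retain that algorithm's rate when $N$ is very large.

\begin{algorithm}[t]
\caption{\alg{} (all ties are broken by a fixed deterministic rule)}\label{alg}
\begin{algorithmic}[1]
\STATE Start with empty samples in every layer.
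\FOR{$k=1,\dots,K$}
\STATE Observe $\cD_k$. Set $\ell\leftarrow\ell_0$ and $\cA_{k,\ell}\leftarrow\cD_k$.
\WHILE{$\ell\le L$ and every $\ab\in\cA_{k,\ell}$ is settled at $(k,\ell)$}
\STATE $\cA_{k,\ell+1}\leftarrow\{\ab\in\cA_{k,\ell}:\max_{\ab'\in\cA_{k,\ell}}\la\ab'-\ab,\hat\bth_{k,\ell}\ra\le2\Delta_{k,\ell}\}$, then $\ell\leftarrow\ell+1$.
\ENDWHILE
\STATE Set $\ell_k\leftarrow\ell$ and draw a fair coin $\xi_k\in\{0,1\}$.
\IF{$\ell\le L$}
\STATE Play an action $\ab_k\in\cA_{k,\ell}$ that is not settled at $(k,\ell)$, and observe $r_k$.
\STATE Set $w_k\leftarrow\min\{1,\alpha_\ell/\|\ab_k\|^2_{\bSig_{k,\ell}^{-1}}\}$. If $\xi_k=0$, compute $z_k$ using \eqref{eq:vaw}.
\STATE Set $\Psi^{\xi_k}_{k+1,\ell}\leftarrow\Psi^{\xi_k}_{k,\ell}\cup\{k\}$ and leave all other samples unchanged.
\ELSE
\STATE Play any $\ab_k\in\cA_{k,\ell}$ and leave all samples unchanged.
\ENDIF
\ENDFOR
\end{algorithmic}
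\end{algorithm}

\subsubsection{Computational Complexity}

The inverses, $\Sm_{k,\ell}$, $\hat\bth_{k,\ell}$ and $p_k$ are maintained by rank-one updates in time $O(d^2)$. So is $U_{k,\ell}$, because $F_{k,\ell}(\hat\bth_{k,\ell})=\sum_{i\in\Psi^1_{k,\ell}}w_ir_i^2-\|\hat\bth_{k,\ell}\|^2_{\bSig_{k,\ell}}$. Testing one action in one layer also costs $O(d^2)$. The total is $O(KNd^2\log K)$ arithmetic operations, as for \SAVE.

\subsection{Regret Bounds}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-5\delta$, Algorithm~\ref{alg} satisfies
\[
\regret(K)\le1440\,d\gamma^2+720\,\gamma^{3/2}\min\Big\{\sqrt{d\iota\big(2\Lambda_K+23dB^2\gamma^2\big)},\ d\sqrt{\gamma\big(2\Lambda_K+3B^2\gamma^2\big)}\Big\}.
\]
In particular,
\[
\regret(K)=\tilde O\Big(\min\Big\{\big(\sqrt{d\Lambda_K}+dR+d\big)\sqrt{\log N},\ \ d\sqrt{\Lambda_K}+dR+d\Big\}\Big).
\]
\end{theorem}

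\begin{remark}
The second term of the minimum is the bound of \citet[Theorem 2.3]{zhao2023}. For $N=\mathrm{poly}(d,K)$ and $R=O(1)$, the first term is $\tilde O(\sqrt{d\Lambda_K}+d)$. It gives the $\tilde O(\sqrt{dK})$ rate of \texttt{SupLinUCB} for constant variance and $\tilde O(d)$ for noiseless rewards.
\end{remark}

\section{Lower Bounds for Oblivious and Adaptive Environments}\label{sec:lower}

\subsection{Oblivious Decision Sets}

The standard hypercube argument (compare \citealp{dani2008,chu2011,li2019}) gives the following bound, which we include for completeness.

\begin{proposition}\label{prop:oblivious}
Let $K\ge d^2$, $0<\Lambda\le K$, $R=2$, $A=\sqrt d$ and $m=\min\{d,\lfloor\log_2N\rfloor\}$. For every algorithm there is an oblivious environment with $\Lambda_K\le\Lambda$ surely and $\EE[\regret(K)]\ge\max\{\sqrt{md\Lambda}/16,\ d\}$.
\end{proposition}

\begin{remark}
For $R=O(1)$, Theorem~\ref{thm:main} is therefore optimal up to the factors hidden in $\tilde O$ in two regimes: for all $\Lambda$ when $N=\mathrm{poly}(d,K)$, and for all $N$ when $\Lambda\ge d$.
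\end{remark}

\subsection{Adaptive Decision Sets}

In this subsection $N=2$, $R=1$ and $A=2$.

\begin{theorem}\label{thm:adaptive}
There is an absolute constant $C_0$ with the following property. Let $\Lambda>0$ and an integer $n\ge2$ satisfy $K\ge n^2$, $n\ge C_0(d\sqrt\Lambda+\Lambda\log K)$ and $d\ge C_0\log n$. Then every algorithm satisfies at least one of the following.
\begin{itemize}
\item[(i)] On some oblivious environment, with probability at least $1/5$,
\[\Lambda_K\ge\Lambda/2\quad\text{and}\quad\regret(K)\ge d\sqrt{\Lambda_K}/64.\]
\item[(ii)] On some adaptive environment, with probability at least $1/5$,
\[\Lambda_K\le\Lambda\quad\text{and}\quad\regret(K)\ge(K/n^2)\,d\sqrt\Lambda/128.\]
\end{itemize}
In either case, there is an adaptive environment with $\Lambda_K\le\Lambda$ surely on which $\regret(K)\ge d\sqrt\Lambda/128$ with probability at least $1/5$.
\end{theorem}

The regret in (ii) is proportional to $K$. An algorithm that is safe against adaptive environments must therefore fall under (i), which separates it from \alg{} on a single instance.

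\begin{corollary}\label{cor}
Let $d$ be sufficiently large and $K=d^9$. Consider an algorithm that, on every adaptive environment, has $\regret(K)\le d^2(\sqrt{\Lambda_K}+1)$ with probability greater than $4/5$. There is an oblivious two-action environment on which this algorithm has regret $\Omega(d^2)$ with probability at least $1/5$, while \alg{} has regret $\tilde O(d)$ with probability at least $1-5\delta$.
\end{corollary}

\begin{remark}
The corollary applies to \SAVE. It also shows that neither \alg{} nor any other algorithm with the guarantee of Theorem~\ref{thm:main} can keep the guarantee of \SAVE{} on adaptive environments.
\end{remark}

\section{Conclusion and Future Work}

With polynomially many actions and unknown variances, the optimal regret on oblivious environments is $\sqrt{d\Lambda_K}+d$ up to logarithms, and it is attained in polynomial time. Adaptive decision sets raise the leading term to $d\sqrt{\Lambda_K}$. We have not determined the rate when the decision sets are oblivious but the noise laws adapt to the past. The optimal dependence on $N$ when $N$ is superpolynomial and $\Lambda_K<d$ also remains open.

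\appendix

\section{Proof of Theorem~\ref{thm:matrix}}

We first bound the effect of a change of normalization. The lemma is a form of Jensen's trace inequality.

\begin{lemma}\label{lem:contraction}
If $\Hb$ is symmetric and $\Cb$ is invertible with $\Cb\Cb^\top\preceq\Ib$, then
\[\tr e^{\Cb\Hb\Cb^\top}\le\tr e^{\Hb}-\log\det(\Cb\Cb^\top).\]
\end{lemma}

\begin{proof}
Let $\ub_1,\dots,\ub_d$ be an orthonormal eigenbasis of $\Cb\Hb\Cb^\top$ and put $\vb_j=\Cb^\top\ub_j$, so that $\|\vb_j\|_2\le1$. Expanding $\vb_j$ in an eigenbasis of $\Hb$ writes $\vb_j^\top\Hb\vb_j$ as a convex combination of the eigenvalues of $\Hb$ and of $0$, the last with weight $1-\|\vb_j\|_2^2$. By convexity,
\[
\exp(\vb_j^\top\Hb\vb_j)\le\vb_j^\top e^{\Hb}\vb_j+1-\|\vb_j\|_2^2 .
\]
Summing over $j$ gives $\tr e^{\Cb\Hb\Cb^\top}\le\tr(e^{\Hb}\Cb^\top\Cb)+\tr(\Ib-\Cb\Cb^\top)$. To finish, use $\Cb^\top\Cb\preceq\Ib$ and $1-x\le-\log x$.
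\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Let $\tilde\Pb_k=c^{-1}\Zb_{k-1}^{-1/2}\Pb_k\Zb_{k-1}^{-1/2}$ and define $\tilde\Qb_k$ likewise. Both lie between $\zero$ and $\Ib$. Put $\Xb_k=(\tilde\Pb_k-2\tilde\Qb_k)/10$. Since $(\tilde\Pb_k+2\tilde\Qb_k)^2\succeq\zero$,
\[
\Xb_k^2\preceq(2\tilde\Pb_k^2+8\tilde\Qb_k^2)/100\preceq(2\tilde\Pb_k+8\tilde\Qb_k)/100 .
\]
As $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $e^{\Xb_k}\preceq\Ib+0.12(\tilde\Pb_k-\tilde\Qb_k)$. Hence $\EE[e^{\Xb_k}|\cG_{k-1}]\preceq\Ib$. Define
\[
\Yb_k=\frac1{10c}\Zb_k^{-1/2}\sum_{i=1}^k(\Pb_i-2\Qb_i)\Zb_k^{-1/2},\qquad G_k=\Gamma-\log\frac{\det\Zb_k}{\det\Zb_0}\ge0,\qquad W_k=\tr e^{\Yb_k}+G_k .
\]
With $\Cb_k=\Zb_k^{-1/2}\Zb_{k-1}^{1/2}$ we have $\Yb_k=\Cb_k(\Yb_{k-1}+\Xb_k)\Cb_k^\top$ and $\Cb_k\Cb_k^\top\preceq\Ib$. Also $-\log\det(\Cb_k\Cb_k^\top)=G_{k-1}-G_k$. Lemma~\ref{lem:contraction} and the Golden--Thompson inequality give
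\[
W_k\le\tr e^{\Yb_{k-1}+\Xb_k}+G_{k-1}\le\tr\big(e^{\Yb_{k-1}}e^{\Xb_k}\big)+G_{k-1}.
\]
So $(W_k)$ is a nonnegative supermartingale with $W_0=d+\Gamma$. By Ville's maximal inequality, with probability at least $1-\delta$ we have $W_k\le(d+\Gamma)/\delta$ for all $k$. On this event $\Yb_k\preceq\log((d+\Gamma)/\delta)\Ib$, which is the claim.
\end{proof}

\section{Proofs from Section~\ref{sec:upper}}

If $\ell_0>L$, then $K\le2^{\ell_0-1}<20\gamma$ and Theorem~\ref{thm:main} is trivial. We assume $\ell_0\le L$ from now on. When the layer is fixed, we drop the subscript $\ell$.

We record some immediate facts. We have $\gamma,\iota\ge1$, $L\le\min\{K,\gamma\}$, $|r_k|\le B$, $|z_k|\le2B$, and $1/(2K)\le\alpha_\ell\le1/(20\gamma)$. By the choice of weights, a round with $\ell_k=\ell\le L$ satisfies
\begin{equation}\label{eq:weight}
w_k\|\ab_k\|_{\bSig_k^{-1}}^2\le\alpha,\qquad\text{equivalently}\qquad w_k\ab_k\ab_k^\top\preceq\alpha\bSig_k .
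\end{equation}
Since $\bSig_{K+1}\preceq(\alpha+KA^2)\Ib$,
\begin{equation}\label{eq:det}
\log\frac{\det\bSig_{K+1}}{\det\bSig_1}\le\Gamma:=d\log(1+2K^2A^2)\le d\gamma,\qquad d+\Gamma\le3dK^2A^2 .
\end{equation}
Finally, the normal equations and $\bSig_k\succeq\alpha\Ib$ give
\begin{equation}\label{eq:error}
\hat\bth_k-\bth^*=\bSig_k^{-1}\Big(\sum_{i\in\Psi^1_k}w_i\epsilon_i\ab_i-\alpha\bth^*\Big),\qquad\|\alpha\bth^*\|_{\bSig_k^{-1}}\le\sqrt\alpha .
\end{equation}

\subsection{Conditional Independence}

We realize the process as follows. Draw the coins $\xi_k$ and variables $\epsilon_{k,\ell,j}(\ab)\sim\nu_{k,\ab}$, all independently, for $k\in[K]$, $\ell_0\le\ell\le L+1$, $j\in\{0,1\}$ and $\ab\in\cD_k$. Set $\epsilon_k=\epsilon_{k,\ell_k,\xi_k}(\ab_k)$. Let $\cG_k$ be generated by the coins and variables of rounds $1,\dots,k$.

The quantities $\ell_k,\ab_k,w_k,p_k,\sigma_k$ are $\cG_{k-1}$-measurable. Given $\cG_{k-1}$, the noise $\epsilon_k$ has law $\nu_{k,\ab_k}$ and is independent of $\xi_k$. So this construction has the law prescribed by Assumption~\ref{ass}. For a layer $\ell$, let $\cH_\ell$ be generated by all the coins and all the variables except those of the form $\epsilon_{k,\ell,1}(\ab)$.

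\begin{lemma}\label{lem:indep}
For every $k$, the set $\Psi^1_{k,\ell}$, the triples $(\ab_i,w_i,\sigma_i)_{i\in\Psi^1_{k,\ell}}$ and the quantities $\bSig_{k,\ell},\Sm_{k,\ell},V_{k,\ell}$ are $\cH_\ell$-measurable. Given $\cH_\ell$, the noises $(\epsilon_i)_{i\in\Psi^1_{k,\ell}}$ are independent with laws $\nu_{i,\ab_i}$.
\end{lemma}

\begin{proof}
Let the \emph{record} before round $k$ consist of the samples of layers $\ell_0,\dots,\ell$ with their actions, weights and rewards, omitting the rewards of $\Psi^1_{k,\ell}$. We show by induction on $k$ that the record is $\cH_\ell$-measurable. Initially it is empty.

The record determines all tests and eliminations in the layers below $\ell$. It also determines the tests \eqref{eq:T1} and \eqref{eq:T2} in layer $\ell$, because these do not use the omitted rewards. Since $\cD_k$ is fixed, the record determines whether $\ell_k\le\ell$ and, if so, determines $\ell_k$, $\ab_k$ and $w_k$.

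If $\ell_k>\ell$, the record does not change. If $(\ell_k,\xi_k)=(\ell,1)$, the new reward is omitted. In the remaining cases the new reward uses one of the variables that generate $\cH_\ell$. This completes the induction and proves the first claim. The second follows because the family $\{\epsilon_{i,\ell,1}(\ab)\}$ is independent of $\cH_\ell$, and the entries selected from it are determined by $\cH_\ell$.
\end{proof}

\subsection{Confidence Radii}

\begin{lemma}\label{lem:sandwich}
With probability at least $1-2\delta$, for all $k\in[K]$, all layers $\ell$ and all $\ab\in\cD_k$ settled at $(k,\ell)$,
\[|\la\ab,\hat\bth_{k,\ell}-\bth^*\ra|\le5\alpha_\ell\sqrt{\iota V_{k,\ell}/d}.\]
\end{lemma}

\begin{proof}
Fix $\ell$. We apply Theorem~\ref{thm:matrix} with $\Zb_k=\bSig_{k+1}$ and
\[
\Pb_k=\ind\{\ell_k=\ell\}\,\xi_k\,\frac{\epsilon_k^2+\sigma_k^2}{2}\,w_k\ab_k\ab_k^\top,\qquad
\Qb_k=\ind\{\ell_k=\ell\}\,(1-\xi_k)\,(r_k-p_k)^2\,w_k\ab_k\ab_k^\top .
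\]
By \eqref{eq:weight} we may take $c=4B^2\alpha$. Since $p_k$ is $\cG_{k-1}$-measurable, $\EE[(r_k-p_k)^2|\cG_{k-1}]\ge\sigma_k^2$. The coin is fair and conditionally independent of $\epsilon_k$, so $\EE[\Pb_k|\cG_{k-1}]\preceq\EE[\Qb_k|\cG_{k-1}]$. By \eqref{eq:det}, $\log((d+\Gamma)L/\delta)\le\gamma$. A union bound over layers thus gives an event $\cE$, of probability at least $1-\delta$, on which for all $k$ and $\ell$
\begin{equation}\label{eq:transfer}
\sum_{i\in\Psi^1_k}w_i(\epsilon_i^2+\sigma_i^2)\ab_i\ab_i^\top\preceq4\Sm_k+80B^2\gamma\alpha\bSig_k .
\end{equation}

Now fix also $k$ and $\ab\in\cD_k$. Put $c_i=w_i\ab^\top\bSig_k^{-1}\ab_i$ for $i\in\Psi^1_k$, and $v=8\alpha^2V_k/d$. These are $\cH_\ell$-measurable by Lemma~\ref{lem:indep}. Applying Lemma~\ref{lem:selfnorm} conditionally on $\cH_\ell$ gives
\[
\PP\Big(\Big|\sum_ic_i\epsilon_i\Big|>\sqrt{2v\iota}\ \text{ and }\ \sum_ic_i^2(\epsilon_i^2+\sigma_i^2)\le v\Big)\le2e^{-\iota}.
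\]
There are at most $NK^2$ triples $(k,\ell,\ab)$. So with probability at least $1-2\delta$, the event $\cE$ holds and none of these events occurs.

Suppose this is the case and $\ab$ is settled. Evaluate \eqref{eq:transfer} at the vector $\bSig_k^{-1}\ab$. Using $w_i\le1$, \eqref{eq:T1}, \eqref{eq:T2} and $V_k\ge20dB^2\gamma$, we get
\[
\sum_ic_i^2(\epsilon_i^2+\sigma_i^2)\le4\alpha^2V_k/d+80B^2\gamma\alpha^2\le v .
\]
Hence $|\sum_ic_i\epsilon_i|\le4\alpha\sqrt{\iota V_k/d}$. By \eqref{eq:error} and \eqref{eq:T1}, the regularization adds at most $\alpha\le\alpha\sqrt{\iota V_k/d}$ to the error.
\end{proof}

The next lemma follows the argument of \citet{zhao2023} for their confidence ellipsoid.

\begin{lemma}\label{lem:ellipsoid}
With probability at least $1-\delta$, for all $k\in[K]$, all layers $\ell$ and all $\ab$ satisfying \eqref{eq:T1},
\[|\la\ab,\hat\bth_{k,\ell}-\bth^*\ra|\le5\alpha_\ell\sqrt{\gamma U_{k,\ell}}.\]
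\end{lemma}

\begin{proof}
Fix $k,\ell$ and condition on $\cH_\ell$. All sums run over $\Psi^1_k$. Put $s=\sum_iw_i\sigma_i^2$. The vectors $\xb_i=w_i\epsilon_i\bSig_k^{-1/2}\ab_i$ are independent and centered. By \eqref{eq:weight} and $\bSig_k\succeq\bSig_i$, they satisfy $\|\xb_i\|_2^2\le\alpha w_i\epsilon_i^2$. Lemmas~\ref{lem:bernstein} and~\ref{lem:chernoff} show that, except with probability $(d+2)e^{-\gamma}\le\delta/K^2$,
\[
\Big\|\sum_i\xb_i\Big\|_2\le\sqrt{2\alpha s\gamma}+\tfrac23\sqrt\alpha R\gamma,\qquad s\le2\sum_iw_i\epsilon_i^2+2B^2\gamma\le2F_k(\bth^*)+2B^2\gamma .
\]
Let $D=\|\hat\bth_k-\bth^*\|_{\bSig_k}$. By \eqref{eq:error}, $D\le\sqrt{2\alpha s\gamma}+\sqrt\alpha B\gamma$. Since $F_k$ is quadratic, $F_k(\bth^*)=F_k(\hat\bth_k)+D^2$. Therefore
\[
D^2\le4\alpha\gamma s+2\alpha B^2\gamma^2\le10\alpha\gamma\big(F_k(\bth^*)+B^2\gamma\big)=10\alpha\gamma(U_k+D^2).
\]
As $10\alpha\gamma\le1/2$, this gives $D^2\le20\alpha\gamma U_k$. The Cauchy--Schwarz inequality and a union bound over $(k,\ell)$ finish the proof.
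\end{proof}

\subsection{The Number of Exploration Rounds}

The following deterministic lemma is the central step. It shows that the sandwich test costs no more than the elliptical test.

\begin{lemma}\label{lem:count}
Every layer satisfies $|\Psi^1_{K+1,\ell}|\le4d\gamma/\alpha_\ell$.
\end{lemma}

\begin{proof}
Among the rounds of $\Psi^1_{K+1}$, let $m_1$ count those in which $\ab_k$ fails \eqref{eq:T1}, and let $m_2$ count the others. A round of the first kind has $w_k\|\ab_k\|^2_{\bSig_k^{-1}}=\alpha$, so it multiplies $\det\bSig_k$ by $1+\alpha\ge e^{\alpha/2}$. By \eqref{eq:det}, $m_1\le2d\gamma/\alpha$.

To bound $m_2$, consider the potential
\[
\Phi_k=\tr(\bSig_k^{-1}\Sm_k)/V_k\ \ge0,\qquad\Phi_1=0 .
\]
It changes only in rounds with $\ell_k=\ell$. If such a round joins the variance sample, then $\bSig_{k+1}=\bSig_k$, and \eqref{eq:weight} gives
\[
\Phi_{k+1}\le\frac{\tr(\bSig_k^{-1}\Sm_k)+\alpha z_k^2}{V_{k+1}}\le\Phi_k+\alpha\,\frac{V_{k+1}-V_k}{V_{k+1}}\le\Phi_k+\alpha\log\frac{V_{k+1}}{V_k}.
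\]
Since $V_{K+1}/V_1\le1+K\le e^\gamma$, these rounds raise the potential by at most $\alpha\gamma$ in total.

If the round joins the regression sample, then $\Sm_k$ and $V_k$ do not change, and the Sherman--Morrison formula gives
\[
\Phi_k-\Phi_{k+1}=\frac{w_k\,\ab_k^\top\bSig_k^{-1}\Sm_k\bSig_k^{-1}\ab_k}{V_k\big(1+w_k\|\ab_k\|^2_{\bSig_k^{-1}}\big)}\ge0 .
\]
In a round of the second kind, $w_k=1$ and $\ab_k$ fails \eqref{eq:T2}, so this decrease is at least $\alpha^2/(2d)$. Hence $m_2\alpha^2/(2d)\le\alpha\gamma$, that is, $m_2\le2d\gamma/\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $n_\ell=|\{k:\ell_k=\ell\}|$ and $Z_\ell=\sum_{k:\ell_k=\ell}\epsilon_k^2$. Apply Lemma~\ref{lem:chernoff} to the variables $\ind\{\ell_k=\ell\}\xi_k$, whose conditional means are $\ind\{\ell_k=\ell\}/2$. Together with Lemma~\ref{lem:count}, it shows that with probability at least $1-\delta$ every layer satisfies
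\begin{equation}\label{eq:n}
n_\ell\le4|\Psi^1_{K+1,\ell}|+4\gamma\le18d\gamma2^\ell .
\end{equation}
The bound $n_\ell\le18d\gamma2^\ell$ also holds for $\ell=L+1$, because $K\le2^L$. Applying Lemma~\ref{lem:chernoff} to $\epsilon_k^2/B^2$ shows that with probability at least $1-\delta$,
\begin{equation}\label{eq:Z}
\sum_\ell Z_\ell\le2\Lambda_K+B^2\gamma .
\end{equation}
We work on the event, of probability at least $1-5\delta$, on which \eqref{eq:n}, \eqref{eq:Z} and the conclusions of Lemmas~\ref{lem:sandwich} and~\ref{lem:ellipsoid} hold.

Whenever layer $\ell$ eliminates in round $k$, every action in $\cA_{k,\ell}$ is settled, so its reward is estimated to within $\Delta_{k,\ell}$. By induction on $\ell$, the action $\ab_k^*$ is never eliminated, and every action in $\cA_{k,\ell+1}$ is within $4\Delta_{k,\ell}$ of optimal. Thus a round with $\ell_k=\ell+1$ costs at most $4\Delta_{k,\ell}$. A round with $\ell_k=\ell_0$ costs at most $2$.

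Next we bound the radii. Clipping a forecast to $[-B,B]$ cannot increase its error. So Lemma~\ref{lem:vaw}, applied to the variance sample with comparator $\bth^*$, gives
\[
V_{k,\ell}\le20dB^2\gamma+Z_\ell+1+dB^2\gamma\le Z_\ell+22dB^2\gamma .
\]
Also $U_{k,\ell}\le B^2\gamma+F_{k,\ell}(\bth^*)\le Z_\ell+2B^2\gamma$. Combining these bounds with \eqref{eq:radius}, \eqref{eq:n} and $2^{\ell_0}\le40\gamma$ yields
\begin{align*}
\regret(K)&\le2n_{\ell_0}+\sum_{\ell=\ell_0}^L4n_{\ell+1}\max_k\Delta_{k,\ell}\\
&\le1440d\gamma^2+720d\gamma\sum_{\ell=\ell_0}^L\sqrt{\min\big\{\iota(Z_\ell+22dB^2\gamma)/d,\ \gamma(Z_\ell+2B^2\gamma)\big\}} .
\end{align*}
The sum has at most $\gamma$ terms. By the Cauchy--Schwarz inequality and \eqref{eq:Z}, it is at most
\[
\sqrt{\gamma\min\big\{\iota(2\Lambda_K+23dB^2\gamma^2)/d,\ \gamma(2\Lambda_K+3B^2\gamma^2)\big\}},
\]
which proves the theorem.
\end{proof}

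\section{Proofs from Section~\ref{sec:lower}}

In each construction, rounds that are not otherwise specified offer only the action $\zero$, which is noiseless.

\subsection{Proof of Proposition~\ref{prop:oblivious}}

\begin{proof}
Let $b=\lfloor d/m\rfloor$, $n=\lfloor K/b\rfloor$, $\sigma^2=\Lambda/K$ and $h=\sigma\sqrt{m/n}/4$. Then $n\ge dm$, $bm\ge d/2$ and $bn\ge K/2$. Take $b$ disjoint blocks of $m$ coordinates. On them $\bth^*$ has independent uniform entries $\pm h$, and elsewhere it is zero. Each block is used for $n$ rounds. In those rounds the actions are the $2^m$ vectors with entries $\pm1/\sqrt m$ on the block and zero elsewhere.

We have $\|\bth^*\|_2\le1$, and all means lie in $[-\sigma/4,\sigma/4]$. Let rewards take the values $\pm\sigma$. Then $\Lambda_K\le\Lambda$, and the probability of the reward $+\sigma$ lies in $[3/8,5/8]$.

Flipping one entry of $\bth^*$ changes this probability by $1/(4\sqrt n)$ in the $n$ rounds of its block, and does not affect other rounds. For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. So the two laws of the interaction have divergence at most $1/3$, and total variation distance at most $1/2$ by Pinsker's inequality. Consequently, in each of the $bn$ rounds, each of the $m$ signs of the action is wrong with probability at least $1/4$. A wrong sign costs $2h/\sqrt m=\sigma/(2\sqrt n)$. The expected regret, averaged over $\bth^*$, is therefore at least $bm\sigma\sqrt n/8\ge\sqrt{md\Lambda}/16$.

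For the second bound, take noiseless rewards, $\cD_k=\{\pm\sqrt d\,\mathbf e_k\}$ for $k\le d$, and $\bth^*$ uniform on $\{\pm1/\sqrt d\}^d$. Each of these $d$ rounds costs $2$ with probability $1/2$. In both constructions, some fixed $\bth^*$ gives at least the average regret.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\begin{proof}
Put
\[
m=d-1,\qquad\sigma^2=\frac\Lambda n,\qquad\tau^2=\frac{m\sigma^2}{n},\qquad\Delta=\frac{\tau\sqrt m}{16}=\frac{m\sqrt\Lambda}{16n}.
\]
For $C_0$ large enough, the hypotheses imply that $32\Delta\le1/2$, that $\sigma\le1/2$, and that each of $50/m$, $2ne^{-m/8192}$ and $2Ke^{-1/(2\sigma^2)}$ is at most $0.01$.

\smallskip\noindent\emph{Step 1: the reference experiment.}
Draw $\bth\sim\cN(\zero,\tau^2\Ib_m)$ and set $\bth^*=(\bth,1/2)$. Independently, draw i.i.d.\ uniform unit vectors $\ub_1,\dots,\ub_{2n}\in\RR^m$. There are $2n$ phases, each of $\lfloor K/(2n)\rfloor\ge K/(4n)$ rounds. Every round of phase $j$ offers two actions. The \emph{safe} action $\zero$ has reward $0$. The \emph{risky} action $(\ub_j,-2\Delta)$ has mean $\la\ub_j,\bth\ra-\Delta$ and independent $\cN(0,\sigma^2)$ noise. Let $\PP_0$ be the law of this experiment, and let $T$ be the total number of risky plays.

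Two adjustments turn this experiment, and the one in Step~3, into valid environments. First, replace each Gaussian noise $\epsilon$ by $\epsilon\ind\{|\epsilon|\le1\}$. The new noise is centered, and its variance lies in $[\sigma^2/2,\sigma^2]$ because $\sigma\le1/2$. The two runs coincide except with probability $2Ke^{-1/(2\sigma^2)}\le0.01$. Second, require
\begin{equation}\label{eq:norm}
\|\bth\|_2\le2\tau\sqrt m=32\Delta ,
\end{equation}
which fails with probability at most $1/m$ by Chebyshev's inequality. Under \eqref{eq:norm}, all the bounds of Section~\ref{sec:setup} hold for any choice of unit vectors $\ub_j$.

\smallskip\noindent\emph{Step 2: the case $\PP_0(T\ge n)\ge1/2$.}
Under \eqref{eq:norm}, Lemma~\ref{lem:cap} shows that $\la\ub_j,\bth\ra\le\Delta/2$ for all $j$, except with probability $2ne^{-m/8192}\le0.01$. Averaging over $(\bth,\ub_1,\dots,\ub_{2n})$, we can fix values of these vectors such that \eqref{eq:norm} holds, every risky action has mean at most $-\Delta/2$, and the truncated run has $T\ge n$ with probability at least $0.47$. This environment is oblivious. When $T\ge n$, we have $\Lambda/2\le\Lambda_K\le T\sigma^2$ and
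\[
\regret(K)\ge\frac{T\Delta}2\ge\frac{\sqrt{nT}\,\Delta}2=\frac{m\sigma\sqrt T}{32}\ge\frac{d\sqrt{\Lambda_K}}{64}.
\]
So (i) holds.

\smallskip\noindent\emph{Step 3: the case $\PP_0(T<n)>1/2$.}
Let $E_j$ be the event that there are fewer than $n$ risky plays before phase $j$ and none during it. If $T<n$, at least half of these $2n$ events occur. So we can fix $j$ with $\PP_0(E_j)\ge1/4$.

Let $H$ consist of the history before phase $j$ and the algorithm's random seed. Given $H$, the vector $\bth$ has law $\cN(\bmu,\Mb)$, where
\[
\Mb^{-1}=\tau^{-2}\Ib+\sigma^{-2}\sum_i\ub_{j(i)}\ub_{j(i)}^\top,\qquad\bmu=\sigma^{-2}\Mb\sum_i(r_i+\Delta)\ub_{j(i)} .
\]
Here $i$ runs over the earlier risky plays, and $j(i)$ is the phase of round $i$. Thus $\gb=\Mb^{-1/2}(\bth-\bmu)$ is standard Gaussian and independent of $H$.

Define a second experiment $\PP_1$ that agrees with $\PP_0$ before phase $j$, uses $\ub_j=\gb/\|\gb\|_2$ in phase $j$, and offers only $\zero$ afterwards. (If $\gb=\zero$, it uses a fixed unit vector.) This choice depends only on $\bth$ and past observations. The pair $(H,\ub_j)$ has the same law under $\PP_0$ and $\PP_1$. It determines whether $E_j$ occurs, since the safe action always returns $0$. Hence $\PP_1(E_j)\ge1/4$.

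It remains to show that the risky action of phase $j$ is good. On $E_j$ we have $\tr\Mb^{-1}\le m/\tau^2+n/\sigma^2=2m/\tau^2$. Using $\Mb\preceq\tau^2\Ib$ and the Cauchy--Schwarz inequality, we get
\[
\tr\Mb^{1/2}\ge\frac{\tr\Mb}{\tau}\ge\frac{m^2}{\tau\tr\Mb^{-1}}\ge\frac{m\tau}2 .
\]
Moreover $\la\gb,\bth\ra=\la\gb,\bmu\ra+\gb^\top\Mb^{1/2}\gb$, and $\EE\|\bmu\|_2^2\le\EE\|\bth\|_2^2=m\tau^2$. Therefore
\[
\EE\big[(\la\gb,\bth\ra-\tr\Mb^{1/2})^2\big]=\EE\big[\|\bmu\|_2^2+2\tr\Mb\big]\le3m\tau^2 .
\]
By Chebyshev's inequality, except with probability $49/m$ we have both $\la\gb,\bth\ra\ge\tr\Mb^{1/2}-m\tau/4$ and $\|\gb\|_2\le2\sqrt m$. On $E_j$ these give $\la\ub_j,\bth\ra\ge\tau\sqrt m/8=2\Delta$. The algorithm then loses at least $\Delta$ in every round of phase $j$, so
\[
\regret(K)\ge\frac{K\Delta}{4n}\ge\frac K{n^2}\cdot\frac{d\sqrt\Lambda}{128},\qquad\Lambda_K\le n\sigma^2=\Lambda .
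\]
In the truncated run, where $\gb$ is computed by the same formulas, these inequalities and \eqref{eq:norm} hold together with probability at least $1/4-50/m-0.01\ge1/5$. Fixing $(\bth,\ub_1,\dots,\ub_{j-1})$ by averaging proves (ii).

\smallskip\noindent\emph{Step 4: a hard variance budget.}
Modify either environment so that it offers only $\zero$ after the $n$-th risky play. Then $\Lambda_K\le\Lambda$ surely. In Step~2, the regret on $\{T\ge n\}$ is still at least $n\Delta/2\ge d\sqrt\Lambda/64$. In Step~3, nothing changes on $E_j$, and $K\ge n^2$. This proves the last assertion.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Apply Theorem~\ref{thm:adaptive} with $\Lambda=d^2$ and $n=d^3$; its hypotheses hold for large $d$. Alternative (ii) would give $\regret(K)\ge d^5/128>d^2(\sqrt{\Lambda_K}+1)$ with probability at least $1/5$, which is excluded. So we are in Step~2 of the preceding proof, and the regret is at least $d^2/(64\sqrt2)$ with probability at least $1/5$.

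On the environment of Step~2, every run of every algorithm satisfies
\[
\Lambda_K\le\sigma^2T\le(2\sigma^2/\Delta)\regret(K)\le64\,\regret(K).
\]
For \alg, Theorem~\ref{thm:main} then gives $\regret(K)=\tilde O\big(\sqrt{d\,\regret(K)}+d\big)$. Solving this inequality yields $\regret(K)=\tilde O(d)$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Multiplicative Chernoff bounds]\label{lem:chernoff}
Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $\mu_i$, and let $t>0$. Each of the inequalities $\sum_iX_i\le2\sum_i\mu_i+t$ and $\sum_i\mu_i\le2\sum_iX_i+2t$ holds with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(\sum_i(X_i-2\mu_i))$ and $\exp(\sum_i(\mu_i/2-X_i))$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[\citealp{bercu2008}]\label{lem:selfnorm}
Let $X_1,\dots,X_n$ be independent, bounded and centered. For all $v,t>0$,
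\[
\PP\Big(\Big|\sum_iX_i\Big|>\sqrt{2vt}\ \text{ and }\ \sum_i(X_i^2+\EE X_i^2)\le v\Big)\le2e^{-t}.
\]
\end{lemma}

\begin{proof}
Let $X_i'$ be an independent copy of $X_i$ and $Y=\lambda(X_i-X_i')$. By symmetry and $\cosh y\le e^{y^2/2}$, we have $\EE e^{Y-Y^2/2}\le1$. Jensen's inequality in $X_i'$ gives $\EE\exp(\lambda X_i-\lambda^2(X_i^2+\EE X_i^2)/2)\le1$. Multiply over $i$ and apply Markov's inequality with $\lambda=\pm\sqrt{2t/v}$.
\end{proof}

\begin{lemma}[Vector case of Theorem 1.6, \citealp{tropp2012}]\label{lem:bernstein}
Let $\xb_1,\dots,\xb_n\in\RR^d$ be independent and centered, with $\|\xb_i\|_2\le M$ and $\sum_i\EE\|\xb_i\|_2^2\le v$. For $t>0$, with probability at least $1-(d+1)e^{-t}$, we have $\|\sum_i\xb_i\|_2\le\sqrt{2vt}+2Mt/3$.
\end{lemma}

\begin{lemma}[Theorem 11.8, \citealp{cesa2006}]\label{lem:vaw}
Let $(\xb_t,y_t)_{t=1}^n$ be any sequence in $\RR^d\times\RR$ with $\|\xb_t\|_2\le A$ and $|y_t|\le B$. Put $\hat y_t=\xb_t^\top(\Ib+\sum_{s\le t}\xb_s\xb_s^\top)^{-1}\sum_{s<t}y_s\xb_s$. For every $\bth\in\RR^d$,
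\[
\sum_{t=1}^n(y_t-\hat y_t)^2\le\sum_{t=1}^n\big(y_t-\la\xb_t,\bth\ra\big)^2+\|\bth\|_2^2+dB^2\log(1+nA^2/d).
\]
\end{lemma}

\begin{lemma}[Lemma 2.2, \citealp{ball1997}]\label{lem:cap}
If $\ub$ is uniform on the unit sphere of $\RR^m$, $\vb$ is a unit vector and $0\le t<1$, then $\PP(\la\ub,\vb\ra\ge t)\le e^{-mt^2/2}$.
\end{lemma}

\end{document}
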